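\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\prob}{\textsc{Assigned-Time-$k$-Server}}

\title{On the Time-Optimal $k$-Server Problem\\ with a Prescribed Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the offline time-optimal $k$-server problem when each of the $N$
requests names the resource that must serve it. What remains is to route the
resources and to synchronize their movements. We give a deterministic
polynomial-time $O(\sqrt{\log N})$-approximation on all finite metrics, and prove
that this ratio is optimal up to a constant factor unless NP has
quasi-polynomial-time algorithms. The lower bound holds on weighted graphs of
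treewidth two, where approximation within any constant factor is also NP-hard.
On weighted paths, the decision version is strongly NP-complete even with two
edge lengths.
\end{abstract}

\section{Introduction}

Suppose that a dispatcher has already distributed a sequence of requests among
several mobile resources. The requests are served in order, one per step. All
resources may move during a step, the step lasts as long as the longest
movement, and it must leave every resource at an admissible position. A resource
with a distant target can save time by approaching it in small hops while other
resources are moving anyway. We ask how well these hops can be planned in
polynomial time.

Without a prescribed assignment, this is the time-optimal $k$-server problem,
studied online by Koutsoupias and Taylor~\cite{KT} and by Frei et
al.~\cite{Frei}. Lomachenko~\cite{Lom} proved that its offline version is
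strongly NP-complete on the line and polynomial on unweighted graphs with a
universal vertex. Hardness is also known for unweighted paths and shallow
weighted trees~\cite{Lom2} and, under the Stearns--Hunt hypothesis, for weighted
stars~\cite{Feldman}. In the reduction of~\cite{Lom}, a vertex cover is encoded
by the choice of the resources that serve certain requests. This leaves the
question of how much difficulty remains once all such choices are made.

In several neighboring models, none remains. If distances are summed, every
resource goes directly to its next request. If resources may stop inside edges,
a greedy pass is optimal (Lemma~\ref{lem:clock}). If every relocation must be
made in a single step, we obtain a batching problem with interval
compatibilities, which is solved by dynamic programming~\cite{Finke}. Our
question therefore concerns a particular feature of the model
of~\cite{Frei,Lom}: a relocation may be spread over many steps, but an edge may
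not. The only earlier guarantee we know for it is the factor $k$ obtained by
ignoring parallelism, as observed in~\cite{KT}.

We first show that the problem remains strongly NP-complete on the line. Our main
result is that its approximation threshold on finite metrics is
$\Theta(\sqrt{\log N})$, assuming
$\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{O(\log^4 n)})$. The algorithm is
combinatorial and its ratio does not depend on $k$. The ratio is smaller than the
gap of the relaxation that permits stops inside edges, which can be
$\Omega(\log N)$. The lower bound uses weighted graphs of treewidth two. We do
not determine the threshold on the line.

The lower bound passes through common supersequences, whose connection with
batching is known~\cite{BN}. We amplify a gap by substituting languages for
letters, following the self-improvement idea of Jiang and Li~\cite{JL}, and we
reduce the alphabet with a code that is list-decodable from insertions, as
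studied in~\cite{HSS}. The main technical step is an amplification that tolerates
the letters lost in decoding. We then run one instance at many time scales, which
resembles the use of job frequencies in shop scheduling~\cite{MS}.

\section{Model}

An instance of \prob{} consists of a finite metric space $(X,d)$, an initial
configuration $C_0\colon[k]\to X$, and requests $(r_t,a_t)\in X\times[k]$ for
$t\in[N]$, where $N\ge2$. A schedule is a sequence of configurations
$C_1,\ldots,C_N\colon[k]\to X$ with $C_t(a_t)=r_t$. Step $t$ has duration
\[
  \Delta_t=\max_{i\in[k]}d\bigl(C_{t-1}(i),C_t(i)\bigr),
\]
and $\OPT$ is the minimum of $\sum_t\Delta_t$. The metric is given by a rational
distance matrix or by a weighted graph with vertex set $X$. The decision version
asks whether $\OPT\le L$. It belongs to NP, with the schedule as a certificate.
Logarithms are binary.

The problem is a special case of the one in~\cite{Lom}. To see this, give each
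resource its own copy of $X$ and place the copies very far apart.

For a request $q$, let $p(q)$ be the previous request of the same resource, or
$0$ if there is none. The \emph{trip} $q$ leads from the position prescribed for
this resource at time $p(q)$ to $r_q$. Its \emph{length} is the distance between
these points. Nonnegative \emph{allowances} $z_1,\ldots,z_N$ \emph{permit} the
trip if it can be made in steps $p(q)+1,\ldots,q$ with a movement of length at
most $z_t$ in step $t$. Different trips do not interact, so $\OPT$ is the least
sum of allowances that permit all trips.

\section{Strong NP-Completeness on the Line}

We reduce from \textsc{Vertex Cover}~\cite{Karp}. Let the graph have vertex set
$[n]$, let $K\le n$ be the budget, and put $D:=n+2$. An edge of our path is
\emph{light} if its length is $D$ and \emph{heavy} if its length is $D+1$.

\subsection{Construction}

One resource, the \emph{pacer}, has a path with vertices $0,\ldots,2n$, whose
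$j$th edge is heavy for odd $j$ and light for even $j$. Each graph edge
$\{u,v\}$ with $u<v$ has its own resource and its own path of $2(v-u)$ edges, of
which exactly the first and the last are heavy. Each resource starts at the left
end of its path. Join all paths into one by light edges.

The requests form blocks $1,\ldots,2n$. Block $j$ begins and ends with a request
for the pacer at its vertex $j$. In between, the resource of $\{u,v\}$ is
requested at the left end of its path if $j=2u-1$, and at the right end if
$j=2v$. The first step of block $j$ is called \emph{main step} $j$. Set
$L:=n(2D+1)+K$.

\subsection{Correctness of the Reduction}

\begin{theorem}
\prob{} is strongly NP-complete on weighted paths with two distinct edge lengths,
when $k$ is part of the input.
\end{theorem}

\begin{proof}
Let $U$ be a vertex cover with $|U|\le K$. Give main step $j$ the allowance $D+1$
if $j$ is odd or $j/2\in U$, and $D$ otherwise. The other steps get zero, so the
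sum is at most $L$. The pacer crosses one edge per main step. The resource of
$\{u,v\}$ does so in main steps $2u,\ldots,2v-1$ if $u\in U$, and in main steps
$2u+1,\ldots,2v$ otherwise. In both cases its two heavy edges are permitted.

Conversely, take a schedule of duration at most $L$. The pacer alone forces a
total of $n(2D+1)$ in the main steps. Since $K\le D-2$, nothing moves in the other
steps, and every main step is shorter than $2D$. A resource thus crosses at most
one edge per main step. Let $U$ contain $v$ if main step $2v$ lasts at least
$D+1$. Then $|U|\le K$. If $u\notin U$, the resource of $\{u,v\}$ cannot cross its
first edge in main step $2u$. It must then advance in each of the main steps
$2u+1,\ldots,2v$, and it crosses a heavy edge in the last one. Hence $v\in U$,
and $U$ is a cover. All numbers in the construction are polynomial in $n$.
\end{proof}

\section{Hardness of Approximation on Graphs of Treewidth Two}

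We use two known results. First, there is a rational $\varepsilon>0$ for which
the following problem is NP-hard~\cite{Feige}. The input is a formula $\varphi$
in conjunctive normal form on $n$ variables, with three variables per clause and
five occurrences per variable. One must decide whether $\varphi$ is satisfiable
or \emph{far}, meaning that every assignment falsifies at least a $4\varepsilon$
fraction of the clauses. If $\varphi$ is far, a partial assignment with fewer than
$\varepsilon n$ unset variables already falsifies an $\varepsilon$ fraction of the
clauses, since the unset variables occur in less than a $3\varepsilon$ fraction.

Second, for every $g$ one can list, in time $n^{O(1)}2^{O(g)}$, a multiset of
\emph{tests} with the following property. Each test is a set of at most $g+1$
clauses, and any set containing at least an $\varepsilon$ fraction of the clauses
is disjoint from at most a $(1-\varepsilon/2)^g$ fraction of the tests. The tests
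are the walks of $g$ steps in an explicit constant-degree expander on the
clauses~\cite[Section~3]{HLW}. We may assume that every test is satisfiable, as
otherwise $\varphi$ is refuted within the same time bound.

\subsection{Languages Without a Short Common Supersequence}

Fix an integer $h$ with $2\le h\le n$. Let $m$ be the least integer with
$(1+\varepsilon/8)^m>h^2$, and put
\[
  R:=4m,\qquad M:=nR,\qquad \Gamma:=([M]\times\{0,1\})^m.
\]
Take the least $g$ with $(1-\varepsilon/2)^g\,|\Gamma|\,(h^2M^m)^2<1$. Thus
$m=O(\log h)$ and $g=O(m\log n)$. An index $j\in[M]$ belongs to the variable
$v(j):=\lceil j/R\rceil$. The $R$ indices of a variable form its \emph{run}.

Let $T=(T_1,\ldots,T_m)$ be a sequence of tests. For $0\le i\le m$ and a prefix
$p\in([M]\times\{0,1\})^{m-i}$, define a language of words of length $M^i$ over
$\Gamma$. The language $\Lang_0(p)$ consists of the one-letter word $p$, and
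\[
  \Lang_i(p):=\bigcup_{x\in\{0,1\}^n\text{ satisfying }T_i}
  \Lang_{i-1}\bigl(p,(1,x_{v(1)})\bigr)\cdots
  \Lang_{i-1}\bigl(p,(M,x_{v(M)})\bigr).
\]
Write $\Lang_T$ for the language with $i=m$ and the empty prefix. If $\varphi$ is
satisfiable, using one satisfying assignment throughout gives a word common to
all $\Lang_T$.

A string over $\Gamma\cup\{*\}$ \emph{hosts} a language if, after each
\emph{wildcard} $*$ is replaced by a suitable letter, it contains a word of the
language as a subsequence.

\begin{lemma}\label{lem:amplify}
Let $\varphi$ be far, and let a string $y$ have at most $M^m/4$ wildcards and at
most $h^2M^m/4$ letters of $\Gamma$. Then there is a $T$ such that $y$ does not
host $\Lang_T$.
\end{lemma}

\begin{proof}
For an interval $I$ of $y$, let $\omega(I)$ count its wildcards and $\alpha_p(I)$
its letters with prefix $p$. Write $t_+=\max\{t,0\}$. We choose $T_1,T_2,\ldots$
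in turn so that, whenever $I$ hosts $\Lang_i(p)$,
\begin{equation}\label{eq:inv}
  \alpha_p(I)\ \ge\ \Bigl(1+\frac{\varepsilon}{8}\Bigr)^{i}M^i
  \Bigl(1-\frac iR-\frac{\omega(I)}{M^i}\Bigr)_+^2 .
\end{equation}
For $i=m$ and $I=y$ the right side exceeds $h^2M^m/4$, so this proves the lemma.
For $i=0$ the inequality holds because $I$ contains $p$ or a wildcard. Suppose
that it holds for $i-1$.

\emph{Choice of $T_i$.}
A \emph{traversal} of a pair $(p,I)$ consists of integers
$c_0\le\cdots\le c_M$ with $I=(c_0,c_M]$ and bits $\beta_1,\ldots,\beta_M$ such
that $(c_{j-1},c_j]$ hosts $\Lang_{i-1}(p,(j,\beta_j))$ for every $j$. It
\emph{carries} an assignment $x$ if $\beta_j=x_{v(j)}$ for all $j$. A variable is
\emph{ambiguous} for $(p,I)$ if it takes both values among the assignments
carried by traversals of $(p,I)$. These notions do not depend on $T_i$.

Consider the pairs that have a carried assignment and fewer than $\varepsilon n$
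ambiguous variables. For each of them, the values of the other variables falsify
an $\varepsilon$ fraction of the clauses. There are at most
$|\Gamma|(h^2M^m)^2$ pairs. By the choice of $g$, some test contains a falsified
clause for every one of them. Let $T_i$ be such a test.

Now let $I$ host $\Lang_i(p)$. Some traversal of $(p,I)$ carries an assignment
satisfying $T_i$, so at least $\varepsilon n$ variables are ambiguous.

\emph{Two families of intervals.}
We construct a set $S\subseteq[M]$ with $|S|\ge M-n$ and two families
$(J_j^0)_{j\in S}$ and $(J_j^1)_{j\in S}$, each consisting of pairwise disjoint
subintervals of $I$. Each $J_j^\nu$ will host $\Lang_{i-1}(p,(j,\beta_j^\nu))$
for some bit $\beta_j^\nu$. Moreover, at least $\varepsilon M/4$ indices will be
\emph{doubled}, meaning that $J_j^0\cap J_j^1=\emptyset$ or
$\beta_j^0\ne\beta_j^1$.

Let $e_j$ and $f_j$ be the minimum and maximum of $c_j$ over all traversals. The
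interval $(e_{j-1},e_j]$ contains the $j$th interval of a traversal attaining
$e_j$, and $(f_{j-1},f_j]$ contains that of a traversal attaining $f_{j-1}$.
So each of them hosts one of the two languages with index $j$. Call $j$
\emph{loose} if $e_j\le f_{j-1}$. If at least $\varepsilon M/4$ indices are
loose, take $S=[M]$, $J_j^0=(e_{j-1},e_j]$ and $J_j^1=(f_{j-1},f_j]$.

Otherwise, fewer than $\varepsilon n/2$ runs have an entirely loose second half.
Hence at least $\varepsilon n/2$ ambiguous variables $v$ have an index $j^*$ in
the second half of their run that is not loose. For each such $v$, let $j_0$ be
the first index of the run, and take two traversals carrying assignments with
$x_v=0$ and $x_v=1$. Use their intervals as $J_j^0$ and $J_j^1$ for
$j_0\le j<j^*$, and omit $j^*$ from $S$. These intervals lie in
\[
  (e_{j_0-1},f_{j^*-1}]\subseteq(e_{j_0-1},e_{j^*}].
\]
For all remaining indices, let both intervals be $(e_{j-1},e_j]$. The displayed
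inclusion shows that each family is pairwise disjoint. Every chosen variable gives
at least $R/2$ doubled indices, so there are at least $\varepsilon M/4$ in total.

\emph{Counting letters.}
Put $\Lambda:=(1+\varepsilon/8)^{i-1}M^{i-1}$ and $\rho:=1-(i-1)/R$. Let
$\xi_j^\nu:=(\rho-\omega(J_j^\nu)/M^{i-1})_+$ and
$\xi_j:=(\xi_j^0+\xi_j^1)/2$. By induction, $I$ contains at least
$\Lambda\xi_j^2$ letters with prefix $(p,(j,0))$ or $(p,(j,1))$. If $j$ is
doubled, the two intervals supply different positions of $y$, and the bound
improves to $\Lambda((\xi_j^0)^2+(\xi_j^1)^2)\ge2\Lambda\xi_j^2$. Let $\kappa_j=2$
for doubled indices and $\kappa_j=1$ otherwise. The Cauchy--Schwarz inequality
gives
\[
  \alpha_p(I)\ge\Lambda\sum_{j\in S}\kappa_j\xi_j^2
  \ge\Lambda\,\frac{(\sum_{j\in S}\xi_j)^2}{\sum_{j\in S}1/\kappa_j}
  \ge\Lambda\,\frac{(\sum_{j\in S}\xi_j)^2}{M(1-\varepsilon/8)}.
\]
Since each family is pairwise disjoint,
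\[
  \sum_{j\in S}\xi_j\ge(M-n)\rho-\frac{\omega(I)}{M^{i-1}}
  \ge M\Bigl(1-\frac iR-\frac{\omega(I)}{M^i}\Bigr).
\]
The sum is also nonnegative, and \eqref{eq:inv} follows.
\end{proof}

\begin{lemma}\label{lem:languages}
In time $n^{O(h\log^2h)}$ one can construct a number $\ell=n^{O(\log h)}$ and
two-terminal series-parallel multigraphs $H_T$, of total size $n^{O(\log^2h)}$,
with edges labeled by $[h]$. Let $W_T$ be the set of words spelled by the simple
paths from the first terminal of $H_T$ to the second. Then
$W_T\subseteq[h]^\ell$, and:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, some word belongs to every $W_T$;
\item[(b)] if $\varphi$ is far, no string of length at most $h\ell/32$ contains a
word from every $W_T$ as a subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be the least multiple of $8$ with $2^{\lambda/2}\ge|\Gamma|$, so
that $\lambda=O(m\log n)$. A \emph{piece} is a string in $[h]^{h\lambda/8}$. We
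give each letter of $\Gamma$ a codeword in $[h]^\lambda$ so that every piece
contains, as subsequences, the codewords of at most $h^2$ letters.

A uniformly random codeword is a subsequence of a given piece with probability at
most $\binom{h\lambda/8}{\lambda}h^{-\lambda}\le(e/8)^\lambda<2^{-\lambda}$.
Choose the codewords one at a time. Let $c(P)$ count the letters treated so far
whose codewords are subsequences of $P$, and let
$\Phi:=\sum_P2^{\lambda c(P)/2}$. A random next codeword multiplies $\Phi$ by at
most $1+2^{-\lambda/2}$ in expectation. We find a codeword that does at least as
well by exhaustive search. At the end $\Phi\le e\,h^{h\lambda/8}$, whence
$c(P)\le1+(h\log h)/4\le h^2$ for all $P$. The search takes time
$h^{O(h\lambda)}=n^{O(h\log^2h)}$.

Let $W_T$ be the encoding of $\Lang_T$, and put $\ell:=\lambda M^m$. The graph for
$\Lang_0(p)$ is a path spelling the codeword of $p$. The graph for $\Lang_i(p)$ is
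a parallel composition over the satisfying assignments to the variables of $T_i$.
Each branch is a series composition over all variables $v$. The part for $v$ is a
parallel composition, over the values of $v$ allowed in this branch, of the $R$
graphs of its run placed in series. Each level multiplies the size by at most
$2^{3g+4}M=n^{O(m)}$, and there are $n^{O(m^2)}$ sequences $T$. This gives the
size bound. Statement (a) was noted above.

For (b), pad the given string and cut it into $M^m/4$ pieces. Replace each piece
by the letters whose codewords it contains, followed by one wildcard. List these
letters in the lexicographic order of their index tuples in $[M]^m$, ignoring the
bits. The resulting string $y$ satisfies the hypothesis of
Lemma~\ref{lem:amplify}. Suppose that the encoding of a word of $\Lang_T$ is a
subsequence of the given string. Match each codeword embedded within one piece to
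its letter in $y$, and every other codeword to the wildcard of the first cut it
straddles. Index tuples strictly increase along the word, and no two codewords
straddle the same cut. So $y$ hosts $\Lang_T$. By Lemma~\ref{lem:amplify}, this
fails for some $T$.
\end{proof}

\subsection{Construction}

Put $Q:=2^{h+1}h\ell$ and $F:=Q^h$. There are $h$ \emph{bands}
$b=0,\ldots,h-1$. Let $A_b:=2^hQ^b$. In band $b$, a letter $s\in[h]$ is
represented by the following path. It begins with a \emph{separator} of $hA_b$
unit edges and continues with $2^{h-s}$ repetitions of
\[
  \text{$h2^sQ^b$ unit edges followed by one \emph{long} edge of length $2^sQ^b$.}
\]
This path has $2hA_b$ unit edges, and its long edges have total length $A_b$. The
\emph{$b$-path} of a word is the concatenation of the paths of its letters. For a
word of length $\ell$, it has exactly $Q^{b+1}$ unit edges.

For every $T$ and $b$, replace each edge of $H_T$ by the path of its label,
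directed toward the second terminal. Connect $F/Q^{b+1}$ copies of the result in
series, and number the terminals along this chain $0,\ldots,F/Q^{b+1}$. Identify
the terminals $0$ of all chains into one vertex $o$. We regard the graph as
undirected. Its blocks are series-parallel, so its treewidth is at most two.

Each chain has its own resource, and there is one further \emph{idle} resource.
All start at $o$. The requests form phases $1,\ldots,F$. Phase $f$ begins with a
request for the idle resource at $o$. Then, for each $b$ such that $Q^{b+1}$
divides $f$, every resource of band $b$ is requested at terminal $f/Q^{b+1}$ of its
chain.

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\OPT\le3F/2$.
\end{lemma}

\begin{proof}
In every copy, each resource other than the idle one follows the path of the
common word. In the first step of each phase it crosses one unit edge, and also
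the next edge if that edge is long. This meets all requests. The resources of one
band cross long edges of equal lengths at the same times, and these lengths sum
to $F/(2h)$. The duration is thus at most $F+h\cdot F/(2h)$.
\end{proof}

\begin{lemma}\label{lem:string}
Fix a band $b$ and durations $z_1,\ldots,z_q$, and let $\mu$ be the sum of those
exceeding $Q^b$. There is a string over $[h]$ of length at most $3\mu/A_b$ with the
following property. If the $b$-path of a word can be cut at vertices into $q$
consecutive, possibly empty segments of lengths at most $z_1,\ldots,z_q$, then the
word is a subsequence of this string.
\end{lemma}

\begin{proof}
Write $A=A_b$ and $w_s=2^sQ^b$. Keep a counter for each letter, initially zero,
and process the steps in order. A step of duration $z$ is \emph{large} if $z>hA$.
For a large step, output $\lfloor z/(hA)\rfloor+1$ copies of $12\cdots h$, which
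is at most $2z/A$ letters. For any other step, add $w_s+z/h$ to the counter of
every $s$ with $w_s\le z$, and output $s$ if its counter reaches or passes a new
positive multiple of $A$. The increments of such a step sum to at most $3z$, and
to zero if $z\le Q^b$. This proves the length bound.

Consider an occurrence of a letter $s$ in the word. If one of its long edges is
crossed in a large step, assign the occurrence to that step. Otherwise, a step of
duration $z$ that crosses $i\ge1$ of its long edges satisfies $z\ge w_s$ and
$z\ge(i-1)hw_s$. Such a step adds at least $iw_s$ to the counter of $s$. The
counter therefore grows by at least $A$ from the first to the last of these steps,
inclusive. So $s$ is output at some step in this range, and we assign the
occurrence to that step.

The assigned steps are nondecreasing along the word. Occurrences assigned to a
common step each have a long edge in its segment. If there are $i\ge2$ of them,
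the segment also contains $i-1$ separators. The step is then large and
$i\le\lfloor z/(hA)\rfloor+1$, so these occurrences embed in order into its output.
\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is far, then $\OPT\ge hF/1152$.
\end{lemma}

\begin{proof}
Take any schedule. For $1\le i\le F/Q^{b+1}$, let window $i$ of band $b$ consist of
the steps in phases $(i-1)Q^{b+1},\ldots,iQ^{b+1}$, where phase $0$ is empty.
Within this window, each resource of band $b$ travels from terminal $i-1$ to
terminal $i$ of its chain. Expand its movements into shortest paths and erase the
cycles of the resulting walk. What remains is a simple path between the two
terminals, which must stay in the copy between them. It is therefore the $b$-path
of a word in $W_T$, and the steps cut it as in Lemma~\ref{lem:string}.

The string of that lemma depends only on the durations in the window, so it
contains a word from every $W_T$. By Lemma~\ref{lem:languages},
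$3\mu/A_b>h\ell/32$, that is, $\mu>Q^{b+1}/192$.

Let $\psi_b(z):=\min\{z,Q^{b+1}\}$ for $z>Q^b$, and $\psi_b(z):=0$ otherwise. The
sum of $\psi_b(\Delta_t)$ over a window either equals $\mu$ or has a term
$Q^{b+1}$. In both cases it is at least $Q^{b+1}/192$. Each step lies in at most
two windows of a band, so $\sum_t\psi_b(\Delta_t)\ge F/384$ for every $b$.
Summing a geometric series gives $\sum_b\psi_b(z)\le3z$. Hence
$3\sum_t\Delta_t\ge hF/384$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider \prob{} on graphs of treewidth at most two with positive integer edge
lengths, with $k$ part of the input. Approximation within any constant factor is
NP-hard. Moreover, there is a constant $\gamma>0$ such that no polynomial-time
algorithm achieves ratio $\gamma\sqrt{\log N}$ for all sufficiently large $N$,
unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^4n)})$.
\end{theorem}

\begin{proof}
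By Lemmas~\ref{lem:yes} and~\ref{lem:no}, any ratio below $h/1728$ distinguishes
satisfiable formulas from far ones. Since $F=2^{O(h^2)}n^{O(h\log h)}$, the
instance is constructed in time $2^{O(h^2)}n^{O(h\log^2h)}$. This is polynomial
for constant $h$, which proves the first statement. For the second, take
$h=\lceil\log^2n\rceil$. The construction time is then
$2^{O(h^2)}=2^{O(\log^4n)}$, and $2^{h^2}\le F\le N\le2^{O(h^2)}$. Thus
$h=\Theta(\sqrt{\log N})$.
\end{proof}

\section{A Matching Algorithm: Arbitrary Finite Metrics}

Suppose that some trips $q$ are given demands $\delta_q\ge0$. Their \emph{clock}
is defined by $c_0:=0$ and
\[
  c_q:=\max\{c_{q-1},\,c_{p(q)}+\delta_q\},
\]
where the second term is omitted if trip $q$ has no demand. Thus
$c_q-c_{p(q)}\ge\delta_q$.

\begin{lemma}\label{lem:clock}
If nonnegative numbers $z_t$ satisfy $\sum_{p(q)<t\le q}z_t\ge\delta_q$ for all
demands, then $c_N\le\sum_tz_t$.
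\end{lemma}

\begin{proof}
By induction on $q$, both terms in the definition of $c_q$ are at most
$\sum_{t\le q}z_t$.
\end{proof}

With the trip lengths as demands, the allowances $c_t-c_{t-1}$ are therefore
optimal on unweighted graphs, and also when stops inside edges are allowed. In our
model this bound can be weak. For $s=0,\ldots,m-1$, let resource $s$ alternate
between two points at distance $2^s$, far from all other points. Use $2^m$ phases,
and request resource $s$ in every $2^s$th phase, in order of increasing $s$. Then
$N<2^{m+1}$ and $c_N=2^m$. However, at least $2^{m-s}$ steps must last at least
$2^s$, so $\OPT\ge\sum_s2^{s-1}2^{m-s}=m2^{m-1}$.

We use several clocks instead, each of which charges extra for hops that are hard
to accommodate. Let $h:=\lceil\sqrt{\log N}\rceil$, and let $B\le\OPT$ be the
largest trip length. We may assume that $B>0$. Put $u_b:=2^{bh}B/N$, so that
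$u_h\ge B$. For $b=0,\ldots,h-1$, \emph{class} $b$ consists of the trips with
length in $(u_b,u_{b+1}]$. Define the nondecreasing price function
\[
  \pi_b(z):=\begin{cases}
    z, & z\le u_b,\\
    h\min\{z,u_{b+1}\}, & z>u_b.
  \end{cases}
\]
A \emph{route} for a trip of class $b$ is a sequence of hops between points of
$X$ that leads from its start to its end, with every hop of length at most
$u_{b+1}$. The direct hop is a route. The demand $\delta_q$ is the least total
price of a route, which is found by a shortest-path computation. It is at least
the length of the trip, so $\delta_q>u_b$. Let $c^b$ be the clock of class $b$.

\begin{lemma}\label{lem:sum}
We have $\sum_bc^b_N\le4h\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $\Delta_t$ be the durations of an optimal schedule, and consider a trip $q$ of
class $b$. If one of its steps has $\Delta_t>u_{b+1}$, then $\pi_b(\Delta_t)$ is at
least the price of the direct hop. Otherwise the movements of the optimal schedule
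form a route. In both cases $\sum_{p(q)<t\le q}\pi_b(\Delta_t)\ge\delta_q$. By
Lemma~\ref{lem:clock}, $c^b_N\le\sum_t\pi_b(\Delta_t)$.

It remains to show that $\sum_b\pi_b(z)\le4hz$. The classes with $z\le u_b$
contribute at most $hz$ together. At most one class has $u_b<z\le u_{b+1}$, and it
contributes $hz$. The classes with $u_{b+1}<z$ contribute a geometric series with
sum at most $2hz$.
\end{proof}

\begin{lemma}\label{lem:round}
In polynomial time one can find allowances with sum at most $4c^b_N$ that permit
all trips of class $b$, together with the corresponding movements.
\end{lemma}

\begin{proof}
Write $u=u_b$ and $c=c^b$. A \emph{tick} is a number $iu\le c_N$ with $i$ a
positive integer. Its \emph{capacity} is $2u$ plus the sum of $2^su$ over all
$s\in[h]$ such that $h2^{s-1}$ divides $i$. Let $z_t$ be the total capacity of the
ticks in $(c_{t-1},c_t]$. Then
\[
  \sum_tz_t\le\frac{c_N}{u}\,2u+\sum_{s=1}^h\frac{c_N}{h2^{s-1}u}\,2^su=4c_N.
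\]

Fix a trip $q$ of class $b$. Starting at $c_{p(q)}$, lay out the hops of its
cheapest route as consecutive intervals, open on the left, whose lengths are the
prices of the hops. They fit into $(c_{p(q)},c_q]$. This range is longer than $u$,
so it contains a tick. Let $\theta^*$ be its last tick.

A \emph{long} hop has length in $(2^{s-1}u,2^su]$ for some $s\in[h]$. Its interval
is longer than $h2^{s-1}u$ and hence contains a tick whose capacity includes the
term $2^su$. Assign the hop to such a tick. Assign every other hop to the first
tick strictly after its left endpoint, or to $\theta^*$ if the range has no such
tick.

The assigned ticks are nondecreasing along the route. A tick $\theta$ receives at
most one long hop. The intervals of its other hops are disjoint and lie in
$[\theta-u,\theta+u]$, so these hops have total length at most $2u$. No capacity is
exceeded. In step $t$, the resource makes all hops assigned to ticks in
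$(c_{t-1},c_t]$. By the triangle inequality, it moves a distance of at most $z_t$.

Finally, $c_N\le NhB$ and $u\ge B/N$, so there are at most $hN^2$ ticks.
\end{proof}

\begin{theorem}\label{thm:upper}
On every finite metric, a schedule for \prob{} of duration at most
$(16\lceil\sqrt{\log N}\rceil+1)\OPT$ can be computed in deterministic polynomial
time.
\end{theorem}

\begin{proof}
The allowance $u_0$ in every step permits all trips of length at most $u_0$ and has
sum $B\le\OPT$. Add to it the allowances of Lemma~\ref{lem:round} for all classes.
Increasing allowances keeps a trip permitted, so all trips are now permitted. By
Lemma~\ref{lem:sum}, the sum is at most $\OPT+16h\cdot\OPT$.
\end{proof}

\section{Conclusion}

Knowing which resource serves each request does not make parallel relocation easy.
The problem stays strongly NP-complete on weighted paths. On finite metrics,
Theorems~\ref{thm:lower} and~\ref{thm:upper} place its approximation threshold at
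$\Theta(\sqrt{\log N})$, unless NP has quasi-polynomial-time algorithms. The
square root has the same origin in both proofs: about $\log N$ relevant length
scales are divided into $\sqrt{\log N}$ groups of $\sqrt{\log N}$ scales each.

Our lower bound uses the freedom of a resource to choose among routes. The
threshold on weighted paths and trees, where this freedom is absent, is a natural
next question.

\end{document}
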